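\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\calN}{\mathcal N}
\newcommand{\Rfam}{\mathfrak R}
\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\runloss}{\overline L}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\proofidea}{\par\medskip\noindent\textit{Proof idea.}\ }
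\title{Reporting from a dynamic $e$-closure: the exact trade-off between error level, shortfall, and retractions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A dynamic $e$-closure certifies a changing family of rejection sets. Whoever publishes from it must keep a single list, and each deletion from that list is a retraction. We ask how many retractions are needed to keep pace with the closure at a given error level. Suppose the list may fall short of the largest certified set by a fraction $\eps$, and a fraction $\delta$ of all announcements may be withdrawn. We determine the best SupFDR that can be guaranteed from an arbitrary procedure with simultaneous SupFDR $\alpha$, when later data may depend on earlier reports. The answer is symmetric in $\eps$ and $\delta$. It is $\sqrt\alpha$ when both vanish, and it is $\alpha$ exactly when $\eps+\delta\geq1$. For positive $\eps,\delta$ with $\eps+\delta<1$ and all sufficiently small $\alpha$, it is
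\[
 \alpha\big/\bigl(\sqrt{\eps(1-\delta)}+\sqrt{\delta(1-\eps)}\bigr)^2 .
\]
One simple rule is optimal at every level. Without retractions its guarantee is exact and pathwise. With retractions it has an additive error $O(m^{-1/2})$, where certified sets of size below $m$ are ignored. The lower bound covers rules that know the model and see all the data. We also solve the problem for procedures that control only stopped FDR, and show that forbidding feedback changes the SupFDR answer by at most a factor of four.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A long-running screening programme publishes findings while it is still collecting data. Its readers want few of the standing findings to be false. They also want the list to be about as long as the evidence permits, and they want announced findings to stay on it.

Dynamic $e$-closure \citep{deHeide} addresses the first wish. At each time it certifies a family of rejection sets, with an error guarantee that is simultaneous over the family and, for time-monotone certificates, over time. In the latter case a certified set stays certified. As Remark~3.9 of that paper points out, this does not make the reported sets nested, and nesting has to be imposed separately. The cost of doing so is not addressed there. Today's report may have no large certified superset tomorrow. The analyst must then fall behind, withdraw discoveries, or accept a higher error level.

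We find the exact exchange rate between these three concessions. Every procedure with simultaneous SupFDR or stopped-FDR control lies inside a dynamic $e$-closure, so the result describes the worst case over all such procedures.

\subsection{Motivating example: screening with follow-up studies}\label{sec:example}

Take $\alpha=0.04$, and suppose every announced discovery is sent to a follow-up study. The public list has $1000$ entries, of which $200$ are true nulls that have failed follow-up. The procedure now certifies the $800$ survivors together with $201$ new candidates. Pooled evidence shows that only $40$ of the candidates are null, without showing which. The new set has $1001$ members and a false discovery proportion below $0.04$.

A list that keeps pace has to take some of the candidates, and about one in five of them is null. If nothing is withdrawn, the list therefore stays about $20\%$ false, and the step can be repeated. Here $0.2=\sqrt{0.04}$. We show that this example is the worst case when neither shortfall nor retraction is allowed. A version with imperfect follow-up is the worst case in general.

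\subsection{Main contributions}

\begin{enumerate}
\item \textbf{An optimal reporting rule.} When the list has fallen too far behind, announce a whole certified set and withdraw randomly chosen entries outside it. This turns simultaneous SupFDR $\alpha$ into SupFDR $\Phi_{\eps,\delta}(\alpha)$, up to an explicit error that vanishes when $\delta=0$ or $m\to\infty$ (Theorem~\ref{thm:forward}). The function $\Phi_{\eps,\delta}$ has a closed form.
\item \textbf{A matching converse.} No rule improves on $\Phi_{\eps,\delta}(\alpha)$, for any $\alpha$, $\eps$ and $\delta$. For procedures with stopped-FDR control the exact value is $\int_0^1\Phi_{\eps,\delta}(1\wedge\alpha/u)\,du$ (Theorem~\ref{thm:converse}).
\item \textbf{Nested selections.} Every closure of time-monotone coherent certificates contains a nested sequence with an explicit size guarantee (Corollary~\ref{cor:nested}).
\item \textbf{Robustness of the order.} The value $\Phi_{\eps,\delta}(\alpha)$ has order $\alpha/\max\{\eps,\delta,\sqrt\alpha\}$. Deterministic rules attain this order with no size threshold, and it is unavoidable even when the data ignore the reports (Corollary~\ref{cor:order}).
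\end{enumerate}

\subsection{Related work}

We work in the framework of \citet{deHeide}, which extends the $e$-closure principle of \citet{XuEtAl}. The SupFDR and stopped-FDR criteria come from \citet{XuRamdas} and \citet{WangEtAl}. At a fixed time, \citet{Ramdas} selects a largest certified superset of a baseline rejection set, and notes that a union of certified sets can fail to be certified.

Nested rejection sets are available for particular procedures. Examples are the sequential tests of \citet{BartroffSong}, the accept-to-reject procedures of \citet{FischerEtAl}, and eBH applied to adjusted running maxima \citep{Carefree}. For step-up procedures on running maxima in a common filtration, \citet{Common} study the corrections that are required. These works construct a nested procedure from a given kind of evidence. We start from an arbitrary valid procedure, allow a retraction budget, and prove optimality among all reporting rules. We know of no published treatment of this three-way trade-off.

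Several ideas are borrowed. From online algorithms we take updates at geometrically spaced sizes \citep{Doubling}, revision budgets proportional to new input \citep{Migration}, random eviction of items not recently requested \citep{Paging}, and the distinction between adaptive and oblivious adversaries \citep{BenDavid}. The lower bounds exploit the fact that sure discoveries make room for doubtful ones under FDR control \citep{FinnerRoters}. The passage from stopped to supremum expectations uses the maximal inequality and extremal martingale behind the prophet inequality of \citet{HillKertz}.

\section{Setup and preliminaries}\label{sec:setup}

\subsection{Candidate families and dynamic closures}

Let $(\F_t)_{t\geq0}$ be the global filtration, and let $I_0\subseteq I_1\subseteq\cdots$ be deterministic finite sets of active hypotheses. Write $\calN(P)$ for the set of true nulls under $P$, and put $\FDP_S(R)=|S\cap R|/(|R|\vee1)$. A \emph{candidate process} $\C$ is an adapted sequence of nonempty families $\C_t\subseteq2^{I_t}$, whose members are called \emph{certified}. Define
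\[
 n_t:=\max_{A\in\C_t}|A|,\qquad
 L_t^S:=\max_{A\in\C_t}\FDP_S(A),\qquad
 \runloss_t^S:=\max_{u\leq t}L_u^S .
\]
The process controls \emph{simultaneous SupFDR} at level $\alpha$ if $\E_P[\sup_tL_t^{\calN(P)}]\leq\alpha$ for all $P$. It controls \emph{simultaneous stopped FDR} if $\E_P[L_\tau^{\calN(P)}]\leq\alpha$ for all $P$ and all almost surely finite stopping times $\tau$. It is \emph{persistent} if $\C_t\subseteq\C_{t+1}$.

Let $\mathbf E=(E^S)$ assign an $e$-process to each finite nonempty intersection of nulls. The collection is \emph{coherent} if $E_t^{S\cap I_t}\leq E_t^S$ whenever $S\cap I_t\neq\varnothing$, and \emph{time-monotone} if each $E^S$ is nondecreasing. Its closure is
\[
 \Rfam_{\alpha,t}(\mathbf E):=\{R\subseteq I_t:\FDP_S(R)\leq\alpha E_t^S\text{ for all nonempty }S\subseteq I_t\}.
\]

\begin{fact}[\citealp{deHeide}, Theorems 3.7, 3.10 and 3.11]\label{fact:closure}
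A candidate process controls simultaneous stopped FDR at level $\alpha$ if and only if it is contained in $\Rfam_\alpha(\mathbf E)$ for some coherent $\mathbf E$. The same holds for simultaneous SupFDR with $\mathbf E$ coherent and time-monotone, and such closures are persistent.
\end{fact}

We use this fact only to translate our results into statements about closures.

\subsection{Reporting rules}

After the data at time $t$ have arrived, the analyst draws a uniform variable $U_t$. It is independent of $\F_t$ under every $P$, and it is $\F_{t+1}$-measurable. A \emph{reporting rule} maps the history and $U_t$ to a set $R_t\subseteq I_t$, which need not be certified. Later data may depend on $R_t$; we call this \emph{feedback}. The SupFDR of the rule is $\sup_P\E_P[\sup_t\FDP_{\calN(P)}(R_t)]$.

With $R_{-1}=\varnothing$, the numbers of announcements and retractions up to time $t$ are
\[
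 N_t:=\sum_{u\leq t}|R_u\setminus R_{u-1}|,\qquad
 Q_t:=\sum_{u\leq t}|R_{u-1}\setminus R_u| .
\]

\begin{definition}[Faithful reporting]\label{def:faithful}
Let $\eps,\delta\in[0,1)$ and let $m\geq1$ be an integer. A rule is \emph{$(\eps,\delta,m)$-faithful} if, for every history and every $t$,
\begin{equation}\label{eq:faithful}
 |R_t|\geq(1-\eps)n_t\ \text{ whenever }n_t\geq m,
 \qquad\text{and}\qquad Q_t\leq\delta N_t .
\end{equation}
\end{definition}

We call $\eps$ the \emph{shortfall} and $\delta$ the \emph{retraction rate}. Since $|R_t|=N_t-Q_t$, the second condition says that $|R_t|\geq(1-\delta)N_t$. For $\delta=0$ it says that the reports are nested.

\subsection{The price function}

For $x,\ell\in[0,1]$, define
\begin{align}
 h(x)&:=\bigl(\eps+(1-\eps)x\bigr)\bigl(\delta+(1-\delta)x\bigr),\label{eq:h}\\
 \Phi(\ell)=\Phi_{\eps,\delta}(\ell)&:=\max\{sx:s,x\in[0,1],\ s\,h(x)\leq\ell\},\label{eq:Phi}\\
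 \Phi^*(\alpha)&:=\int_0^1\Phi(1\wedge\alpha/u)\,du .\label{eq:Phistar}
\end{align}
To interpret $h$, consider a list with FDP $x$ that meets both bounds in~\eqref{eq:faithful} with equality. Its true discoveries fall short of $n_t$ by the fraction $\eps+(1-\eps)x$. They fall short of $N_t$ by the fraction $\delta+(1-\delta)x$.

\begin{lemma}[Form of the price function]\label{lem:price}
\leavevmode
\begin{enumerate}
\item[(a)] If $\eps+\delta\geq1$, then $\Phi(\ell)=\ell$. Otherwise put
\[
 \kappa:=\bigl(\sqrt{\eps(1-\delta)}+\sqrt{\delta(1-\eps)}\bigr)^2,\qquad
 x_*:=\sqrt{\frac{\eps\delta}{(1-\eps)(1-\delta)}} .
\]
Then $\Phi(\ell)>\ell$ for $0<\ell<1$, and
\begin{equation}\label{eq:closed-form}
 \Phi(\ell)=\begin{cases}\ell/\kappa,&\ell<\kappa x_*,\\ h^{-1}(\ell),&\ell\geq\kappa x_* .\end{cases}
\end{equation}
\item[(b)] The function $\Phi$ is continuous, increasing and concave, with $\Phi(0)=0$.
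\item[(c)] If $f=\Phi(\ell)$, then $\ell\leq f\,h(x)/x$ for every $x\in[f,1]$ with $x>0$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:price}. For $\eps=\delta=0$ we obtain $\Phi(\alpha)=\sqrt\alpha$ and $\Phi^*(\alpha)=2\sqrt\alpha-\alpha$.

\section{An optimal reporting rule}\label{sec:forward}

\subsection{Announcing and thinning}

\begin{definition}[Announce-and-thin rule]\label{def:rule}
Let $A_t$ be a largest member of $\C_t$, with ties broken in a fixed order. If $n_t<m$ or $|R_{t-1}|\geq(1-\eps)n_t$, set $R_t=R_{t-1}$. Otherwise perform an \emph{update}. With
\[
 b_t:=|A_t\setminus R_{t-1}|,\qquad d_t:=|R_{t-1}\setminus A_t|,\qquad
 q_t:=\min\{\lfloor\delta b_t\rfloor,d_t\},
\]
announce all of $A_t\setminus R_{t-1}$ and retract a uniformly random subset of $R_{t-1}\setminus A_t$ of size $q_t$.
\end{definition}

The rule is $(\eps,\delta,m)$-faithful, because an update gives $R_t\supseteq A_t$ and $q_t\leq\delta b_t$. It uses neither the level $\alpha$ nor the evidence behind the certified sets.

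Call the entries of $R_{t-1}\setminus A_t$ \emph{stale}. If there are few stale entries, the retraction budget removes many of the nulls among them. If there are many, the list grows substantially and those nulls are diluted. The next lemma balances these two effects.

\begin{lemma}[One update]\label{lem:step}
Let $\ell\in[0,1]$ and $f=\Phi(\ell)$. Let $r,n,d$ be real numbers with $0<r\leq(1-\eps)n$ and $0<d\leq r$. Put $b=n-r+d$ and $q=\min\{\delta b,d\}$. Then
\begin{equation}\label{eq:step}
 \ell n+\min\{fr,d\}\Bigl(1-\frac qd\Bigr)\leq f\,(n+d-q).
\end{equation}
\end{lemma}

\begin{proof}
If $q=d$, the claim is $\ell\leq f$. So let $q=\delta b<d$.

Suppose first that $d\geq fr$, and put $x=d/r\in[f,1]$. Then $b=n-(1-x)r\geq n(\eps+(1-\eps)x)$. Lemma~\ref{lem:price}(c) gives
\[
 f(n+d-q)-fr\Bigl(1-\frac qd\Bigr)
 =fb\Bigl(1-\delta+\frac\delta x\Bigr)
 \geq n\,\frac{f\,h(x)}x\geq\ell n .
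\]

If $d<fr$, the claim reads $(1-f)(d-q)\leq(f-\ell)n$. For fixed $n$ and $r$, the positive quantity $d-q=(1-\delta)d-\delta(n-r)$ increases with $d$. The claim therefore follows from the case $d=fr$.
\end{proof}

\subsection{The forward theorem}

Put $\eta_m=0$ if $\delta=0$ or $\eps+\delta\geq1$. In all other cases put
\begin{equation}\label{eq:eta}
 \eta_m:=\frac1{\delta m}+2\sqrt{\frac{\delta}{(1-\delta)m}} .
\end{equation}

\begin{theorem}[Validity of announce-and-thin]\label{thm:forward}
For every candidate process, every $P$ and every fixed set $S$, the announce-and-thin rule satisfies
\begin{equation}\label{eq:forward}
 \E_P\Bigl[\sup_t\bigl(\FDP_S(R_t)-\Phi(\runloss_t^S)\bigr)^+\Bigr]\leq\eta_m .
\end{equation}
When $\eta_m=0$, the bound $\FDP_S(R_t)\leq\Phi(\runloss_t^S)$ holds on every path, for all $S$ and $t$. Consequently:
\begin{enumerate}
\item[(a)] if $\C$ controls simultaneous SupFDR at level $\alpha$, the rule has SupFDR at most $\Phi(\alpha)+\eta_m$;
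\item[(b)] if $\C$ controls simultaneous stopped FDR at level $\alpha$, the rule has SupFDR at most $\Phi^*(\alpha)+\eta_m$.
\end{enumerate}
\end{theorem}

\proofidea
By Lemma~\ref{lem:step}, an update preserves the bound apart from rounding and sampling noise. Each update removes at least a fraction $\delta$ of any earlier excess, so the rounding errors stay bounded. The variance of the noise is at most a constant times the growth of the list, so it is summable after division by the squared list size. Appendix~\ref{app:forward} gives the proof.

\subsection{Nested selections from a closure}

\begin{corollary}[Nested selections]\label{cor:nested}
Let $\mathbf E$ be coherent and time-monotone.
\begin{enumerate}
\item[(a)] For $\eps\in(0,1)$ there is an adapted nested sequence $R_t\in\Rfam_{\alpha,t}(\mathbf E)$ with $|R_t|\geq(1-\eps)|A|$ for every $A\in\Rfam_{\eps\alpha,t}(\mathbf E)$.
\item[(b)] The square roots $\sqrt{E^S}$ form a coherent, time-monotone collection $\sqrt{\mathbf E}$. There is an adapted nested sequence $R_t\in\Rfam_{\alpha,t}(\sqrt{\mathbf E})$ with $|R_t|\geq|A|$ for every $A\in\Rfam_{\alpha^2,t}(\mathbf E)$.
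\end{enumerate}
\end{corollary}

\begin{proof}
Run the rule with $\delta=0$ and $m=1$ on $\C=\Rfam_{\alpha'}(\mathbf E)$. Persistence gives $\runloss_t^S=L_t^S\leq\alpha'E_t^S$ for nonempty $S\subseteq I_t$. Now apply the pathwise bound of Theorem~\ref{thm:forward}. For (a), take $\alpha'=\eps\alpha$; since $h(x)\geq\eps x$, we have $\Phi_{\eps,0}(\ell)\leq\ell/\eps$. For (b), take $\eps=0$ and $\alpha'=\alpha^2$. The square roots are $e$-processes by Jensen's inequality, and they inherit both order properties.
\end{proof}

\subsection{Choosing the level}

To publish at SupFDR $\alpha+\eta_m$, run a time-monotone closure at level $\Phi^{-1}(\alpha)$ and apply Definition~\ref{def:rule}. The table gives $\Phi^{-1}(0.05)$, rounded down.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 &$\delta=0$&$\delta=0.1$&$\delta=0.25$&$\delta=0.5$\\
\midrule
$\eps=0$   &0.0025&0.0072&0.0143&0.0262\\
$\eps=0.1$ &0.0072&0.0180&0.0279&0.0400\\
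$\eps=0.25$&0.0143&0.0279&0.0375&0.0466\\
$\eps=0.5$ &0.0262&0.0400&0.0466&0.0500\\
\bottomrule
\end{tabular}
\end{center}
The two concessions reinforce each other. Allowing $10\%$ of each is worth more than allowing $25\%$ of either alone.

\section{The converse}\label{sec:converse}

An \emph{experiment} specifies, for each parameter value, the law of the next observation given the earlier observations and reports. Its candidate process is a fixed function of the observations. Together with a reporting rule, it induces a filtered model as in Section~\ref{sec:setup}. In the results below the experiment is chosen first, so the rule may be tailored to it.

\subsection{Exact optimality}

\begin{theorem}[No faithful rule does better]\label{thm:converse}
Fix $\alpha\in(0,1)$, $\eps,\delta\in[0,1)$, $m\geq1$ and $\gamma>0$. There are experiments with finitely many hypotheses that have the following properties.
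\begin{enumerate}
\item[(a)] In the first, the candidate process is persistent and every certified set has FDP at most $\alpha$, whatever is reported. Every $(\eps,\delta,m)$-faithful rule has SupFDR at least $\Phi(\alpha)-\gamma$.
\item[(b)] In the second, the candidate process controls simultaneous stopped FDR at level $\alpha$ under every reporting rule. Every $(\eps,\delta,m)$-faithful rule has SupFDR at least $\Phi^*(\alpha)-\gamma$.
\end{enumerate}
\end{theorem}

\proofidea
Each announced hypothesis undergoes a follow-up study, which every null fails. Suppose the list keeps its proportion of failures at most $x$. The next certified set consists of the confirmed hypotheses and just enough unexamined ones to force a new announcement. The unexamined ones make up a fraction $\eps+(1-\eps)x$ of that set. If they fail at a rate above $\delta+(1-\delta)x$, the retraction budget cannot keep up. When a fraction $s$ of the failures are null, the certified sets have FDP about $s\,h(x)$, while the list reaches $sx$. This is the optimization in~\eqref{eq:Phi}. Appendix~\ref{app:converse} gives the proof.

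\medskip
Theorems~\ref{thm:forward} and~\ref{thm:converse} identify the minimax SupFDR as $\Phi(\alpha)$ for the first input criterion and $\Phi^*(\alpha)$ for the second. This holds for every $m$ if $\delta=0$ or $\eps+\delta\geq1$, and in the limit $m\to\infty$ otherwise. In particular, faithful reporting can always preserve the SupFDR level if and only if $\eps+\delta\geq1$.

\begin{remark}[The converse holds for closures]
By Fact~\ref{fact:closure}, each candidate process in Theorem~\ref{thm:converse} lies in a dynamic $e$-closure of the corresponding kind. One may use the canonical certificates $\runloss_t^S/\alpha$ and $L_t^S/\alpha$ of \citet{deHeide}, which are functions of the observations. A rule that is faithful to the closure is faithful to the smaller process, so the same lower bounds apply.
\end{remark}

\subsection{Experiments without feedback}

The experiments above react to the reports. This accounts for at most a constant factor in part (a).

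\begin{proposition}[Lower bound without feedback]\label{prop:oblivious}
Theorem~\ref{thm:converse}(a) holds for an experiment whose observations do not depend on the reports, with $\Phi(\alpha)$ replaced by $\Phi(\alpha/4)\geq\Phi(\alpha)/4$.
\end{proposition}

\proofidea
Follow up every candidate, announced or not, and double the proportion of unexamined candidates. The list must then take at least half of each new batch before its follow-up. Doubling the failure rate compensates for the other half. See Appendix~\ref{app:oblivious}.

\section{Deterministic reporting at every size}\label{sec:deterministic}

For $\delta>0$, the term $\eta_m$ is small only when many discoveries are made. The following rule needs neither randomization nor a size threshold.

\begin{proposition}[Window rule]\label{prop:window}
Fix an integer $k\geq2$. Record a largest certified set whenever it is larger than the current report, and report the union of the last $k$ recorded sets. This rule is $(0,1/k,1)$-faithful, and $\FDP_S(R_t)\leq k\runloss_t^S$ for all $S$ and $t$.
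\end{proposition}

\begin{proof}
Let $B_1,B_2,\ldots$ be the recorded sets, with $B_i=\varnothing$ for $i\leq0$, and let $V_j=B_{j-k+1}\cup\dots\cup B_j$. Then $|V_{j-1}|<|B_j|\leq|V_j|$. The size requirement is immediate. Each of the $k$ sets forming $V_j$ has at most $\runloss_t^S|V_j|$ members in $S$, which gives the FDP bound.

The set retracted at recording $i+k$ is $D_i=B_i\setminus(B_{i+1}\cup\dots\cup B_{i+k})$. After $J$ recordings there have been $Q=\sum_{i\leq J-k}|D_i|$ retractions. For each $j\leq J$, the sets $D_i$ with $j-k<i<j$ and $i\leq J-k$ are disjoint subsets of $V_j\setminus B_j$. Each index $1\leq i\leq J-k$ occurs for $k-1$ values of $j$. Hence
\[
 (k-1)Q\leq\sum_{j=1}^J\bigl(|V_j|-|B_j|\bigr)\leq\sum_{j=1}^J\bigl(|V_j|-|V_{j-1}|\bigr)=|V_J| .
\]
The number of announcements is $Q+|V_J|\geq kQ$.
\end{proof}

The value $f=\Phi_{0,1/k}(\alpha)$ solves $f+(k-1)f^2=k\alpha$. The window rule's bound $k\alpha$ is therefore optimal to first order as $\alpha\to0$.

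\begin{corollary}[Order of the price]\label{cor:order}
Let $\mu=\max\{\eps,\delta,\sqrt\alpha\}$, and consider candidate processes with simultaneous SupFDR at most $\alpha$. The minimax SupFDR of $(\eps,\delta,m)$-faithful reporting lies between $\alpha/(16\mu)$ and $2\alpha/\mu$. This holds for every $m$, with or without feedback, and with or without randomization.
\end{corollary}

\begin{proof}
Since $h(\mu)\leq4\mu^2$, the choice $x=\mu$ and $s=\alpha/(4\mu^2)$ in~\eqref{eq:Phi} gives $\Phi(\alpha)\geq\alpha/(4\mu)$. Proposition~\ref{prop:oblivious} yields the lower bound. If $\mu=\delta$, use the window rule with $k=\lceil1/\delta\rceil\leq2/\delta$. Otherwise use Definition~\ref{def:rule} with no retractions. For that rule $h(x)\geq\max\{\eps x,x^2\}$, so $\Phi_{\eps,0}(\alpha)\leq\alpha/\mu$.
\end{proof}

\section{Discussion}\label{sec:discussion}

A persistent family of certified sets does not by itself give a stable public record, and $\Phi$ measures the gap. In the worst case, declining to announce a fraction of the available discoveries is worth exactly as much as being allowed to withdraw the same fraction of announcements. With neither concession the level rises from $\alpha$ to $\sqrt\alpha$, and no further, however many hypotheses and analyses there are.

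\subsection{Limitations}

The results are worst-case statements, and some procedures are cheaper. Consider eBH on $K$ global $e$-processes $M_i$, and report everything it has ever rejected. If hypothesis $i$ is first rejected at $\tau_i\leq t$, then $M_{i,\tau_i}\geq K/(\alpha|R_t|)$. The self-consistency argument of \citet{WangRamdas} then gives SupFDR at most $\alpha$.

Faithfulness concerns the number of discoveries and does not promise that a particular certified hypothesis is reported. When $\delta>0$ and $\eps+\delta<1$, we obtain the exact constant only as $m\to\infty$, and with a randomized rule. Without feedback we determine the large-$m$ value only within a factor of four.

\subsection{Future work}

The exact value for deterministic rules with a positive retraction rate remains open. So does the value for specific closures, such as closed eBH and closed BY, where the evidence could guide which entries to withdraw.

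\appendix
\section{Complete proofs}

\subsection{Proof of Lemma~\ref{lem:price}: Form of the price function}\label{app:price}

\begin{proof}
Since $h(x)>0$ for $x>0$, we have $\Phi(0)=0$. The pair $(s,x)=(\ell,1)$ gives $\Phi(\ell)\geq\ell$. The ratio
\[
 \frac{h(x)}x=\frac{\eps\delta}x+\eps(1-\delta)+\delta(1-\eps)+(1-\eps)(1-\delta)x
\]
decreases for $0<x<x_*$ and strictly increases for $x>x_*$. Its infimum over $x>0$ is $\kappa$, and $h(x_*)=\kappa x_*$. Every feasible pair with $x>0$ satisfies $sx\leq\ell x/h(x)$.

If $\eps+\delta\geq1$, then $x_*\geq1$. Thus $h(x)/x\geq h(1)=1$ on $(0,1]$, and $\Phi(\ell)=\ell$.

Now let $\eps+\delta<1$ and $\ell>0$. If $\ell<\kappa x_*$, the upper bound $\ell/\kappa$ is attained at $x=x_*$ and $s=\ell/(\kappa x_*)$. Otherwise put $x_0=h^{-1}(\ell)\geq x_*$. The pair $(1,x_0)$ is feasible. Feasible pairs with $x\leq x_0$ have $sx\leq x_0$, and those with $x>x_0$ have $sx\leq\ell x_0/h(x_0)=x_0$. This proves~\eqref{eq:closed-form}.

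Hence $\Phi$ is the inverse of the function that equals $h$ on $[x_*,1]$ and its tangent $\kappa x$ on $[0,x_*]$. That function is continuous, strictly increasing and convex, and it lies strictly below the diagonal on $(0,1)$. Parts (a) and (b) follow.

For (c), put $s=f/x$ and suppose $s\,h(x)<\ell$. Then $(s,x)\neq(1,1)$. Increase $s$ slightly if $s<1$, and increase $x$ slightly otherwise. This gives a feasible pair whose product exceeds $f$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:forward}: Validity of announce-and-thin}\label{app:forward}

\begin{proof}
Write $r_t=|R_t|$, $\ell_t=\runloss_t^S$, $f_t=\Phi(\ell_t)$ and
\[
 Z_t:=|R_t\cap S|-f_tr_t .
\]
Both $r_t$ and $f_t$ are nondecreasing. At the first update $R_t=A_t$, so $Z_t\leq0$ up to and including that time, and $r_t\geq m$ from then on. At a time without an update, $Z_t\leq Z_{t-1}$. At an update with $d_t=0$, again $R_t=A_t$ and $Z_t\leq0$.

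\emph{The one-step recursion.} Consider an update with $d_t>0$. Let $v$ be the number of stale entries in $S$, and put $q=\min\{\delta b_t,d_t\}$. Then
\[
 v\leq\min\{f_tr_{t-1},d_t\}+Z_{t-1}^+,\qquad 0\leq q-q_t\leq1,\qquad q/d_t\geq\delta .
\]
The last inequality holds because $b_t=n_t-r_{t-1}+d_t>d_t$. The number of stale entries in $S$ that survive is $v(1-q_t/d_t)+\xi_t$. Given $\F_t$, the variable $\xi_t$ is a centred hypergeometric count, with variance at most $q_t/4$. Therefore
\begin{align*}
 |R_t\cap S|
 &\leq\ell_tn_t+v(1-q/d_t)+(q-q_t)+\xi_t\\
 &\leq f_t(n_t+d_t-q)+(1-\delta)Z_{t-1}^++(q-q_t)+\xi_t,
\end{align*}
by Lemma~\ref{lem:step}. Since $r_t=n_t+d_t-q_t\geq n_t+d_t-q$, we obtain
\begin{equation}\label{eq:recursion}
 Z_t\leq(1-\delta)Z_{t-1}^++(q-q_t)+\xi_t .
\end{equation}
Set $\xi_t=0$ at all other times.

\emph{The pathwise cases.} If $\delta=0$, then $q=q_t=\xi_t=0$, and induction gives $Z_t\leq0$ for all $t$. If $\eps+\delta\geq1$, every update has
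\[
 b_t>\frac{\eps}{1-\eps}\,r_{t-1}+d_t\geq\frac{d_t}{1-\eps}\geq\frac{d_t}\delta .
\]
Thus $q_t=d_t$ and $R_t=A_t$ at every update, and again $Z_t\leq0$ throughout.

\emph{The remaining case.} Put $Y_t=(Z_t-1/\delta)^+/(r_t\vee1)$. Inequality~\eqref{eq:recursion} implies
\[
 Z_t-\frac1\delta\leq(1-\delta)\Bigl(Z_{t-1}^+-\frac1\delta\Bigr)+\xi_t\leq\Bigl(Z_{t-1}-\frac1\delta\Bigr)^++\xi_t .
\]
Let $W_t=\sum_{u\leq t}\xi_u/(r_u\vee1)$, with $W_{-1}=Y_{-1}=0$. Because $r_t$ is nondecreasing, $Y_t\leq(Y_{t-1}+W_t-W_{t-1})^+$ at every time. By induction,
\[
 Y_t\leq W_t-\min_{-1\leq u\leq t}W_u\leq2\sup_u|W_u| .
\]
The size $r_t$ is $\F_t$-measurable, so $(W_t)$ is a martingale for $(\F_{t+1})$. At an update, $r_t-r_{t-1}=b_t-q_t\geq q_t(1-\delta)/\delta$. For every update after the first, it follows that
\[
 \E_P[(W_t-W_{t-1})^2\mid\F_t]\leq\frac{q_t}{4r_t^2}
 \leq\frac\delta{4(1-\delta)}\Bigl(\frac1{r_{t-1}}-\frac1{r_t}\Bigr).
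\]
These bounds telescope, giving $\sup_t\E_P[W_t^2]\leq\delta/(4(1-\delta)m)$. Doob's $L^2$ inequality yields
\[
 \E_P\bigl[\sup_tY_t\bigr]\leq2\sqrt{\frac\delta{(1-\delta)m}} .
\]
Finally, $\FDP_S(R_t)-f_t\leq Y_t+1/(\delta m)$. This proves~\eqref{eq:forward}.

\emph{Parts (a) and (b).} Let $L=\sup_tL_t^{\calN(P)}$. By~\eqref{eq:forward}, the expected supremum FDP of the reports is at most $\E_P[\Phi(L)]+\eta_m$. In case (a), concavity gives $\E_P[\Phi(L)]\leq\Phi(\alpha)$.

In case (b), stop when $L_t^{\calN(P)}$ first exceeds $y$, or at a deterministic time $T$ if that comes earlier. Letting $T\to\infty$ gives $P(L>y)\leq\alpha/y$. Thus $L$ is stochastically smaller than $1\wedge\alpha/U$ for a uniform variable $U$, and $\E_P[\Phi(L)]\leq\Phi^*(\alpha)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}: No faithful rule does better}\label{app:converse}

In the constructions below, each hypothesis has one of three types: \emph{good}, \emph{bad and non-null}, or \emph{bad and null}. Good hypotheses are non-null and pass follow-up. The parameter is the vector of types, and every vector is allowed.

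In each round the experiment forms a set and \emph{screens} it at a level $\ell$: the set is replaced by $\varnothing$ if its true FDP exceeds $\ell$. The screened set is observed and certified. Certified sets therefore have FDP at most $\ell$ for every parameter and every rule. After the final round the types are disclosed, which makes the parameter identifiable, and only $\varnothing$ is displayed from then on. We bound the risk averaged over a prior on the types. Some parameter value then has at least that risk.

\begin{lemma}[One phase]\label{lem:phase}
Let $\ell\in(0,1)$ and $\gamma>0$, and suppose $M$ hypotheses are already active. There is a phase of deterministic length, screened at level $\ell$, that activates finitely many new hypotheses. There is a prior on their types, independent of the past, with the following property. For every earlier history and every $(\eps,\delta,m)$-faithful rule, with probability at least $1-\gamma$ some report in the phase has FDP at least $\Phi(\ell)-\gamma$.
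\end{lemma}

\begin{proof}
Shrinking a maximizer in~\eqref{eq:Phi} slightly gives $s,x\in(0,1)$ with $s\,h(x)<\ell$ and $sx>\Phi(\ell)-\gamma$. Put
\begin{equation}\label{eq:ac}
 a:=1-(1-\eps)(1-x),\qquad c:=1-(1-\delta)(1-x),
\end{equation}
so that $ac=h(x)$. Choose $c<p'<p<1$ with $sap<\ell$. Let $\nu\geq\max\{m,M\}$ be a large integer, and put $k_*=\lceil3\nu/(p'-c)\rceil$.

\emph{Construction.} Activate $\nu$ hypotheses that are good under the prior, together with a reservoir. Under the prior, reservoir hypotheses are independently bad with probability $p$, and the bad ones are independently null with probability $s$.

Number the rounds of the phase $j=1,\ldots,k_*+1$. Let $K_j$ be the number of distinct reservoir hypotheses reported in rounds $1,\ldots,j$. Let $G_j$ be the set of good active hypotheses that lie outside the reservoir or were reported in those rounds. Under the prior, $\nu\leq|G_0|\leq2\nu$.

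If $K_{j-1}>k_*$, round $j$ displays $\varnothing$. Otherwise call the round \emph{live} and put
\[
 \nu_j:=\Bigl\lfloor\frac{|G_{j-1}|}{1-a}\Bigr\rfloor+1 .
\]
Let $B_j$ consist of the first $\nu_j-|G_{j-1}|$ reservoir hypotheses that have been neither reported nor placed in an earlier block. Form $G_{j-1}\cup B_j$ and screen it. Under the prior, every live round satisfies
\begin{equation}\label{eq:sizes}
 \nu_j\geq\nu,\qquad(1-a)\nu_j>|G_{j-1}|,\qquad|B_j|\leq a\nu_j+1 .
\end{equation}
For every parameter, a live round has $\nu_j\leq(2\nu+k_*)/(1-a)+1$. A finite reservoir, fixed in advance, therefore suffices.

\emph{Two likely events.} Run the phase without screening, with the same types and the same randomization of the rule. In this version the observations depend on the reservoir types only through the good or bad status of hypotheses already reported. All limits below are as $\nu\to\infty$, uniformly over rules and earlier histories.

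Let $\mathcal E_1$ be the event that every block $B_j$ contains at most $\ell\nu_j$ nulls. Given the history that determines $B_j$, its number of nulls is binomial with parameters $|B_j|$ and $sp$. By~\eqref{eq:sizes}, the inequality $sap<\ell$ and Hoeffding's inequality, the failure probability in each round is exponentially small in $\nu$. There are $O(\nu)$ rounds, so $\Pr(\mathcal E_1)\to1$. On $\mathcal E_1$ the screened and unscreened phases coincide.

List the reported reservoir hypotheses in order of first report, breaking ties by index. Each is chosen before its status has been used. Their statuses therefore form an initial segment of an independent sequence in which each term is good with probability $1-p$. Let $\mathcal E_2$ be the event that, for every $k$, at most $(1-p')k+\nu$ of the first $k$ terms are good. A random walk with negative drift has an almost surely finite supremum, so $\Pr(\mathcal E_2)\to1$.

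\emph{Some report has many bad entries.} Work on $\mathcal E_2$. Suppose round $j$ is live and at most a fraction $x$ of its report $R_j$ is bad. All good members of $R_j$ lie in $G_j$. The size requirement and~\eqref{eq:sizes} give
\[
 |G_j|\geq(1-x)|R_j|\geq(1-a)\nu_j>|G_{j-1}|,
\]
so $K_j>K_{j-1}$. There have been at least $K_j$ announcements, so the retraction requirement gives $|R_j|\geq(1-\delta)K_j$. Hence
\[
 (1-c)K_j\leq|G_j|\leq3\nu+(1-p')K_j ,
\]
and $K_j\leq k_*$. The next round, if there is one, is then live too.

Round $1$ is live, and $K_{j-1}<K_j\leq k_*$ cannot hold for all $k_*+1$ rounds. On $\mathcal E_2$ there is therefore a first live round $\sigma$ in which more than a fraction $x$ of the report is bad.

\emph{Many of those entries are null.} Condition on the earlier history, all good or bad statuses, and the rule's randomization. This determines $\mathcal E_2$, $\sigma$ and $R_\sigma$ in the unscreened phase. The set $R_\sigma$ has size at least $(1-\eps)\nu$ and contains more than $x|R_\sigma|-M$ bad reservoir hypotheses. These are conditionally independently null with probability $s$. Since $sx>\Phi(\ell)-\gamma$, Chebyshev's inequality shows that $R_\sigma$ has FDP at least $\Phi(\ell)-\gamma$ with probability tending to one. Intersect this event with $\mathcal E_1$ and take $\nu$ large.
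\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
For (a), run one phase with $\ell=\alpha$ and $M=0$. Let $\C_t$ consist of $\varnothing$ and all sets displayed so far. This process is persistent, and its members have FDP at most $\alpha$. By Lemma~\ref{lem:phase}, the prior-averaged expected supremum FDP of a faithful rule is at least $\Phi(\alpha)-2\gamma$. Since $\gamma$ is arbitrary, (a) follows.

For (b), fix a grid $\alpha=\ell_1<\dots<\ell_K<1$. Let $J\in\{1,\ldots,K\}$ be independent of the types and of the rule's randomization, with $\Pr(J\geq k)=\alpha/\ell_k$. Schedule $K$ consecutive phases from Lemma~\ref{lem:phase}, at levels $\ell_1,\ldots,\ell_K$. At the start of phase $k$, its hypotheses are activated and $\one\{J\geq k\}$ is observed. The phase is run if $J\geq k$, and displays only $\varnothing$ otherwise. Let $\C_t$ contain only the set displayed at time $t$.

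Put $X_t=\ell_k\one\{J\geq k\}$ during phase $k$, and keep $X_t$ constant after the last phase. For every parameter and every rule, $(X_t)$ is a bounded martingale with mean $\alpha$. It dominates the FDP of the displayed set. Optional stopping gives simultaneous stopped FDR at most $\alpha$.

Given $J\geq k$, the course of phase $k$ is independent of whether $J=k$. Lemma~\ref{lem:phase} therefore bounds the prior-averaged expected supremum FDP from below by $\E[\Phi(\ell_J)]-2\gamma$. The variable $\ell_J$ has the law of $1\wedge\alpha/U$ rounded down to the grid. By continuity of $\Phi$, $\E[\Phi(\ell_J)]\to\Phi^*(\alpha)$ as the grid becomes dense in $[\alpha,1]$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:oblivious}: Lower bound without feedback}\label{app:oblivious}

\begin{proof}
Concavity and $\Phi(0)=0$ give $\Phi(\alpha/4)\geq\Phi(\alpha)/4$. Choose rational $s,x\in(0,1)$ with $4s\,h(x)<\alpha$ and $sx>\Phi(\alpha/4)-\gamma$. Define $a$ and $c$ by~\eqref{eq:ac}. In both cases below, $\C_t$ consists of $\varnothing$ and the sets displayed so far, screened at level $\alpha$.

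Suppose $\max\{a,c\}\geq1/2$. Since $a,c\geq x$, we have $sx\leq2sac<\alpha/2$. Activate $\nu\geq m$ hypotheses, let a uniformly random subset of size $\lfloor\alpha\nu\rfloor$ be null, and display the whole set. A faithful report is nonempty and independent of the types. Its expected FDP is $\lfloor\alpha\nu\rfloor/\nu$, which exceeds $sx$ for large $\nu$.

Now suppose $a,c<1/2$. Choose rational $\beta\in(2a,1)$ and $p\in(2c,1)$ with $s\beta p<\alpha$. Put $\lambda=(1-\beta p)/(1-\beta)>1$. Since $p>2c$, we can fix $T$ such that
\begin{equation}\label{eq:T}
 \frac p{2(1-p)}\,(1-\lambda^{-T})>\frac c{1-c} .
\end{equation}
Let $\nu_t=\nu\lambda^t$, where $\nu\to\infty$ through values for which all counts below are integers.

Start with $(1-\beta)\nu_1$ hypotheses that are good under the prior. At each time $t=1,\ldots,T$, activate a block $B_t$ of size $\beta\nu_t$. Independently across blocks, a uniformly random fraction $p$ of the block is bad, and a uniformly random fraction $s$ of its bad members is null. Display $B_t$ together with all other good active hypotheses. By induction there are $(1-\beta)\nu_t$ of the latter. The displayed set thus has size $\nu_t$ and FDP $s\beta p<\alpha$, so screening has no effect under the prior. The observations do not depend on the reports.

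The set $R_t\cap B_t$ is chosen independently of the types in $B_t$. By the hypergeometric variance bound, it has $p|R_t\cap B_t|+O_{\Pr}(\sqrt\nu)$ bad members, uniformly over rules.

Consider the event that each of $R_1,\ldots,R_T$ has bad fraction at most $x$. On this event $R_t$ has at least $(1-a)\nu_t$ good members, so $|R_t\cap B_t|\geq(\beta-a)\nu_t\geq\beta\nu_t/2$. Let $g=(1-\beta p)\nu_T$ be the total number of good hypotheses. The number $D$ of distinct bad hypotheses announced by time $T$ satisfies
\[
 D\geq\frac{p\beta}2\sum_{t=1}^T\nu_t-O_{\Pr}(\sqrt\nu)
 =\frac p{2(1-p)}(1-\lambda^{-T})\,g-O_{\Pr}(\sqrt\nu).
\]
If $R_T$ has $g'\leq g$ good members, faithfulness gives $g'\geq(1-c)N_T\geq(1-c)(g'+D)$. Hence $D\leq cg/(1-c)$. By~\eqref{eq:T}, the probability of the event tends to zero.

With probability tending to one, there is therefore a first report with bad fraction above $x$, and its size is at least $(1-\eps)\nu$. It is determined by the good or bad statuses and the rule's randomization. Conditionally on these, the nulls are uniformly placed among the bad members of each block. The FDP of that report is thus at least $sx-O_{\Pr}(\nu^{-1/2})$. Taking $\nu$ large completes the proof.
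\end{proof}

\end{document}
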